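\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\def\bbZ{\mathbb Z}
\def\bbR{\mathbb R}
\def\calS{\mathcal S}
\def\Vm{\mathcal V_m}
\def\Wm{\mathcal W_m}

\begin{document}

\title{Phaseless Sampling in Spline Spaces by Counting Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of two theorems of W.~Sun on splines with arbitrary knots.
One characterizes the finite sequences from which the squared modulus of every
complex spline can be reconstructed linearly. The other characterizes the
sequences on which unsigned samples determine every nonseparable real spline up
to a sign. Both are derived from one classical bound on the number of zeros of a
spline, whose proof is included. Neither the Schoenberg--Whitney theorem nor any
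earlier sampling theorem is used.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper concerns the recovery of a spline on a bounded interval from the
absolute values of finitely many samples. The sequences of points which permit
such a recovery were determined by Sun \cite{Sun}, and our purpose is to simplify
the proofs.

Recovery from the magnitudes of frame coefficients goes back to Balan, Casazza
and Edidin \cite{BCE}. For real shift-invariant spaces, Chen, Cheng, Q.~Sun and
Wang \cite{CCSW} identified separability as the obstruction and gave sufficient
conditions on the sampling set. Density theorems for Gaussian and for certain
totally positive generators were later obtained by Gr\"ochenig \cite{Gro} and
Romero \cite{Rom}. For splines, exact conditions were found in \cite{Sun17} for
real functions with integer knots, and in \cite{Sun} for real and complex
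functions with arbitrary knots. We use the terminology of the latter paper.

\begin{Definition}
Let $H$ be a set of functions on an interval and let $E=\{x_n:\,1\le n\le N\}$
consist of distinct points of that interval. The sequence $E$ is a \emph{linear
sampling sequence} for $H$ if there are functions $\psi_n$ such that
$h=\sum_{n=1}^N h(x_n)\psi_n$ for every $h\in H$.

Now let $H$ be a linear space of real functions. An element $f$ is
\emph{separable} if it is the sum of two nonzero elements of $H$ whose product is
zero. The sequence $E$ is a \emph{phaseless sampling sequence} for $H$ if
$g=\pm f$ whenever $f,g\in H$, $f$ is nonseparable and $|f|=|g|$ on $E$.
\end{Definition}

Let $W_m$ be the space of complex splines of degree $m\ge1$ with simple knots at
the integers, and let $|W_m|^2_{[a,b]}$ be the set of restrictions to $[a,b]$ of
the functions $|f|^2$, $f\in W_m$. The main theorem of \cite{Sun} reads as
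follows.

\begin{Theorem}[{\cite[Theorem 1.3]{Sun}}]\label{thm:main}
Let $a<b$ be integers. A finite sequence $E$ of distinct points of $[a,b]$ is a
linear sampling sequence for $|W_m|^2_{[a,b]}$ if and only if, for all integers
$a\le i<j\le b$,
\begin{align*}
\#E&\ge (m+1)(b-a)+m,\\
\#(E\cap[a,j))&\ge (m+1)(j-a),\\
\#(E\cap(i,b])&\ge (m+1)(b-i),\\
\#(E\cap(i,j))&\ge (m+1)(j-i)-m.
\end{align*}
\end{Theorem}

We prove this in the full generality of \cite{Sun}, with arbitrary knots and
multiplicities (Theorem~\ref{thm:complex}). We also prove the other main result
of that paper, the characterization of phaseless sampling sequences for real
splines (Theorem~\ref{thm:real}).

The only earlier proofs known to us are those of \cite{Sun17,Sun}. They rely on
the local sampling theorem of \cite{SZ,Sun09}, which is a counting form of the
Schoenberg--Whitney theorem. In the complex case, \cite{Sun} also constructs by
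induction a basis consisting of products of B-splines. In the real case,
necessity is proved for each of four families of inequalities by an analysis of
collocation matrices, and sufficiency by several combinatorial lemmas and an
induction on the number of knots.

Here the four families are merged into one inequality. It says that a nonzero
spline vanishing on $E$ would have too many zeros on a connected component of its
support. For a general spline of degree $2m$ this gives the complex condition,
and for a product of two splines of degree $m$ it gives the real one. When the
inequality fails, a dimension count gives a counterexample in the complex case,
and Lagrange interpolation gives one in the real case. The basis of products is
replaced by a factorization of truncated powers.

Several ingredients are borrowed. The bound on zeros (Lemma~\ref{lem:upper}) is
classical, see \cite[Chapter 4]{Sch}, and we prove it by the Budan--Fourier
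method, which was applied to splines by Melkman \cite{Mel} and by de Boor and
Schoenberg \cite{BS}. The passage from $f,g$ to $f+g,f-g$ is the device behind the
complement property of \cite{BCE}, and zero counting is used for sign retrieval
in \cite{Rom}. From \cite{Sun} we keep the statement of Lemma~\ref{lem:span} and,
in the real necessity proof, the idea of splitting the samples in a minimal
deficient interval into two sets.

Section 2 contains the zero count and the real theorem. Section 3 contains the
complex theorem and a reconstruction formula. A reader interested only in
Theorem~\ref{thm:main} may go from Lemma~\ref{lem:lower} directly to Section 3.

\section{Zeros and Phaseless Sampling of Real Splines}

We first fix the notation. Let $m\ge1$, and let $\{t_l:\,l\in\bbZ\}$ be strictly
increasing knots with multiplicities $1\le m_l\le m$. Denote by $\Vm$ and $\Wm$
the real and complex spaces generated by the B-splines of degree $m$ with these
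knots. We work on $[t_0,t_k]$, where $k\ge1$. Put
\[
 r_0=r_k=0,\qquad r_l=m+1-m_l\quad(0<l<k).
\]
For $d\ge m$, let $\calS_d$ be the space of real functions on $[t_0,t_k]$ which
are polynomials of degree at most $d$ on each $[t_l,t_{l+1}]$ and are of class
$C^{r_l-1}$ near $t_l$ for $0<l<k$. We call these polynomials the \emph{pieces}
of the function. The functions in $\calS_d$ are continuous, and the product of
two elements of $\calS_m$ lies in $\calS_{2m}$. The Curry--Schoenberg theorem
\cite{CS} states that
\[
 \Vm|_{[t_0,t_k]}=\calS_m,\qquad\text{and so}\qquad
 \Wm|_{[t_0,t_k]}=\calS_m+\sqrt{-1}\,\calS_m .
\]
This identification is the only fact about splines that we quote.

Throughout, $E$ is a finite sequence of distinct points of $[t_0,t_k]$. Both
characterizations in \cite{Sun} have the form
\begin{align}
\#E&\ge 2m+1+\sum_{0<l<k}w_l,\label{eq:c1}\\
\#(E\cap[t_0,t_j))&\ge m+m_j+\sum_{0<l<j}w_l,&&0<j\le k,\label{eq:c2}\\
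\#(E\cap(t_i,t_k])&\ge m+m_i+\sum_{i<l<k}w_l,&&0\le i<k,\label{eq:c3}\\
\#(E\cap(t_i,t_j))&\ge m_i+m_j-1+\sum_{i<l<j}w_l,&&0\le i<j\le k,\label{eq:c4}
\end{align}
with $w_l=2m_l$ in the real case and $w_l=m+m_l$ in the complex case.

Let $J_{ij}$ be the interval $(t_i,t_j)$, with $t_0$ added if $i=0$ and $t_k$
added if $j=k$. Put $e_{ij}=\#(E\cap J_{ij})$. Then \eqref{eq:c1}--\eqref{eq:c4}
are equivalent to
\begin{equation}\label{eq:one}
 e_{ij}+r_i+r_j>2m+\sum_{i<l<j}w_l,\qquad 0\le i<j\le k.
\end{equation}
Indeed, \eqref{eq:one} lists exactly those inequalities whose interval is some
$J_{ij}$. The others arise by removing $t_0$, $t_k$ or both from a $J_{ij}$. They
follow from \eqref{eq:one}, since each removal loses at most one point and lowers
the required number by $m+1-m_0\ge1$ or $m+1-m_k\ge1$.

Suppose that $h\in\calS_d$ has no zero piece on $[t_i,t_j]$. We write $Z_{ij}(h)$
for the number of its zeros in $[t_i,t_j]$, counted with multiplicity. At $t_i$
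the multiplicity is that of the piece on the right, and at the other knots it is
that of the piece on the left. With this convention,
$Z_{ij}(uv)=Z_{ij}(u)+Z_{ij}(v)$.

\begin{Lemma}\label{lem:upper}
If $h\in\calS_d$ has no zero piece on $[t_i,t_j]$, then
\[
 Z_{ij}(h)\le d+\sum_{i<l<j}(d+1-r_l).
\]
\end{Lemma}

\begin{proof}
For a nonzero polynomial $p$ of degree at most $d$, let $\sigma_p(x)$ be the
number of sign changes in $(p(x),p'(x),\dots,p^{(d)}(x))$, zero entries being
deleted. The Budan--Fourier theorem says that $p$ has at most
$\sigma_p(a)-\sigma_p(b)$ zeros in $(a,b]$, counted with multiplicity.

We recall why. Suppose that $p$ vanishes to order $\nu\ge0$ at $c$, and apply
Taylor's formula to the entries of index at most $\deg p$. Those which are
nonzero at $c$ keep their signs near $c$. Just to the right of $c$, each of the
others takes the sign of the next entry that is nonzero at $c$, so
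$\sigma_p(c+)=\sigma_p(c)$. Just to the left of $c$, the first $\nu+1$ entries
alternate in sign, so $\sigma_p(c-)\ge\sigma_p(c)+\nu$. Adding the jumps of the
step function $\sigma_p$ over $(a,b]$ gives the claim.

Write $\sigma_l$ for $\sigma_p$ when $p$ is the piece of $h$ on $[t_l,t_{l+1}]$.
If $h$ has multiplicity $\alpha\ge0$ at $t_i$, then $\sigma_i(t_i)\le d-\alpha$.
For $i<l<j$, the derivative vectors of the two pieces meeting at $t_l$ differ only
in their last $d+1-r_l$ entries, so $\sigma_l(t_l)-\sigma_{l-1}(t_l)\le d+1-r_l$.
Therefore
\[
 Z_{ij}(h)\le\alpha+\sum_{l=i}^{j-1}\bigl(\sigma_l(t_l)-\sigma_l(t_{l+1})\bigr)
 \le d+\sum_{i<l<j}(d+1-r_l).\qedhere
\]
\end{proof}

The next lemma explains the left side of \eqref{eq:one}.

\begin{Lemma}\label{lem:lower}
If $h\in\calS_d\setminus\{0\}$ vanishes on $E$, then there are $i<j$ such that $h$
has no zero piece on $[t_i,t_j]$ and $Z_{ij}(h)\ge e_{ij}+r_i+r_j$.
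\end{Lemma}

\begin{proof}
Take a maximal interval $[t_i,t_j]$ on which $h$ has no zero piece. There are at
least $e_{ij}$ zeros in $J_{ij}$. If $i>0$, then $h=0$ on $[t_{i-1},t_i]$, so the
point $t_i\notin J_{ij}$ is a zero of multiplicity at least $r_i$. If $i=0$, then
$r_i=0$. The same applies to $t_j$.
\end{proof}

Two more lemmas are needed to construct real counterexamples.

\begin{Lemma}\label{lem:sep}
A separable $f\in\calS_m$ vanishes at some $t_l$ with $0<l<k$.
\end{Lemma}

\begin{proof}
Let $f=f_1+f_2$ with $f_1,f_2\in\calS_m\setminus\{0\}$ and $f_1f_2=0$. Take a
maximal interval $[t_i,t_j]$ on which $f_1$ has no zero piece. Then $f_2=0$ on
this interval, so it is not all of $[t_0,t_k]$. One of its endpoints is therefore
an interior knot, and $f_1$ also vanishes there by maximality.
\end{proof}

Write $J_l=J_{l,l+1}$ and $\mu_l=m+1-r_l$. Thus $\mu_0=\mu_k=m+1$, and $\mu_l=m_l$
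for $0<l<k$. Let $\delta_{l,i}$ be the Kronecker symbol. We use the truncated
powers $(x-t_l)_+^n$, with $(x-t_0)_+^0=1$ on $[t_0,t_k]$.

\begin{Lemma}\label{lem:prescribe}
Let $0\le i<k$. For $i\le l<k$, let $X_l\subset J_l$ have at most
$\mu_l-\delta_{l,i}$ points. Then some $u\in\calS_m\setminus\{0\}$ vanishes on
every $X_l$ and outside $J_{ik}$, and satisfies $u(t_l)\ne0$ for $i<l<k$.
\end{Lemma}

\begin{proof}
Add points so that $\#X_l=\mu_l-\delta_{l,i}$. Every function
\[
 u(x)=\sum_{l=i}^{k-1}(x-t_l)_+^{r_l}\,q_l(x),
\]
where $q_l$ is a polynomial of degree less than $\mu_l$, lies in $\calS_m$ and
vanishes outside $J_{ik}$. Take $q_i(x)=\prod_{y\in X_i}(x-y)$. For
$l=i+1,\dots,k-1$ in turn, choose $q_l$ by Lagrange interpolation so that $u=0$ on
$X_l$. This is possible because on $J_l$ the factor $(x-t_l)_+^{r_l}$ is positive
and the later terms are zero.

Suppose that $u(t_j)=0$ for some $j$ with $i<j<k$, and take the least such $j$.
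Then $u$ has no zero piece on $[t_i,t_j]$. It has $r_i+\mu_i-1=m$ zeros in
$[t_i,t_{i+1})$, counted with multiplicity, and it also vanishes on
$X_{i+1},\dots,X_{j-1}$ and at $t_j$. Hence $Z_{ij}(u)\ge m+\sum_{i<l<j}m_l+1$,
contrary to Lemma~\ref{lem:upper}.
\end{proof}

We can now prove the real characterization.

\begin{Theorem}[{\cite[Theorem 2.7]{Sun}}]\label{thm:real}
The sequence $E$ is a phaseless sampling sequence for $\Vm|_{[t_0,t_k]}$ if and
only if \eqref{eq:c1}--\eqref{eq:c4} hold with $w_l=2m_l$.
\end{Theorem}

\begin{proof}[Proof of the necessity]
With $c_{ij}=\sum_{l=i}^{j-1}(\mu_l+\mu_{l+1})$, condition \eqref{eq:one} reads
$e_{ij}\ge c_{ij}-1$. Suppose that it fails, and choose a failing pair with $j-i$
minimal. We claim that $E$ contains no $t_l$ with $i<l<j$, and that
\begin{equation}\label{eq:cells}
 \#(E\cap J_l)\le(\mu_l-\delta_{l,i})+(\mu_{l+1}-\delta_{l+1,j}),
 \qquad i\le l<j.
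\end{equation}
If $j=i+1$, this is just the failure of the condition. Otherwise, for $i<l<j$,
minimality gives
\[
 c_{ij}-2\ge e_{ij}\ge e_{il}+e_{lj}\ge(c_{il}-1)+(c_{lj}-1)=c_{ij}-2.
\]
Equality holds throughout, so $t_l\notin E$, $e_{il}=c_{il}-1$ and
$e_{ij}=c_{ij}-2$. Taking successive differences of $0,e_{i,i+1},\dots,e_{ij}$
gives \eqref{eq:cells}.

For $i\le l<j$, split $E\cap J_l$ into sets $X_l$ and $Y_l$ whose sizes are bounded
by the first and second terms of \eqref{eq:cells}. For other $l$, put
$X_l=Y_l=\emptyset$. Apply Lemma~\ref{lem:prescribe} to the $X_l$, and its mirror
image under $x\mapsto-x$ to the $Y_l$. We obtain nonzero $u,v\in\calS_m$ such that
\begin{align*}
 &u=0\text{ on every $X_l$ and outside $J_{ik}$},&&u(t_l)\ne0\quad(i<l<k),\\
 &v=0\text{ on every $Y_l$ and outside $J_{0j}$},&&v(t_l)\ne0\quad(0<l<j).
\end{align*}
Since $J_{ik}\cap J_{0j}=J_{ij}$, we have $uv=0$ on $E$. Since $i<j$, no interior
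knot is a common zero of $u$ and $v$. After multiplying $v$ by a suitable nonzero
constant, we therefore have $|u(t_l)|\ne|v(t_l)|$ for $0<l<k$.

By Lemma~\ref{lem:sep}, both $f=u+v$ and $g=u-v$ are nonseparable. On $E$ we have
$f^2-g^2=4uv=0$, whereas $g\ne\pm f$. So $E$ is not a phaseless sampling sequence.
\end{proof}

\begin{proof}[Proof of the sufficiency]
Let $f,g\in\calS_m$ with $|f|=|g|$ on $E$. Put $u=(f+g)/2$ and $v=(f-g)/2$. Then
$uv\in\calS_{2m}$ vanishes on $E$. If $uv\ne0$, Lemmas~\ref{lem:lower} and
\ref{lem:upper} give $i<j$ such that
\[
 e_{ij}+r_i+r_j\le Z_{ij}(uv)=Z_{ij}(u)+Z_{ij}(v)\le2m+\sum_{i<l<j}2m_l,
\]
contrary to \eqref{eq:one}. Hence $uv=0$. If $f=u+v$ is nonseparable, it follows
that $u=0$ or $v=0$, that is, $g=\pm f$.
\end{proof}

The proof also gives two supplements found in \cite{Sun}. When the conditions
hold, the samples determine $|f|$ even for separable $f$. When they fail,
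uniqueness already fails within the class of nonseparable functions.

\section{Linear Reconstruction for Complex Splines}

\subsection{Characterization of the Sampling Sequences}

For arbitrary knots, Theorem~\ref{thm:main} takes the following form. As before,
$k\ge1$.

\begin{Theorem}[{\cite[Theorem 3.1]{Sun}}]\label{thm:complex}
The sequence $E$ is a linear sampling sequence for $|\Wm|^2_{[t_0,t_k]}$ if and
only if \eqref{eq:c1}--\eqref{eq:c4} hold with $w_l=m+m_l$.
\end{Theorem}

We first identify the space spanned by the squared moduli.

\begin{Lemma}\label{lem:span}
The real linear span of $|\Wm|^2_{[t_0,t_k]}$ is $\calS_{2m}$.
\end{Lemma}

\begin{proof}
Let $u,v\in\calS_m$. Since $|u+\sqrt{-1}\,v|^2=u^2+v^2$, the span is contained in
$\calS_{2m}$. Since $4uv=(u+v)^2-(u-v)^2$, it contains $uv$.

The two pieces of an element of $\calS_{2m}$ which meet at $t_l$ differ by a
polynomial multiple of $(x-t_l)^{r_l}$. Hence the functions
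\begin{equation}\label{eq:basis}
 (x-t_l)_+^n,\qquad 0\le l<k,\quad r_l\le n\le2m,
\end{equation}
form a basis of $\calS_{2m}$. Put $s=\min\{n,m\}$. Then $r_l\le s\le m$ and
$0\le n-s\le m$, so
\[
 (x-t_l)_+^n=(x-t_l)_+^s\cdot(x-t_l)^{n-s}
\]
is a product of two elements of $\calS_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
A formula $h=\sum_nh(x_n)\psi_n$ holds on a set of functions if and only if it
holds on their span, which here is $\calS_{2m}$. Such a formula exists if and only
if the linear map $h\mapsto h|_E$ is injective on $\calS_{2m}$. We show that this
injectivity is equivalent to \eqref{eq:one} with $w_l=m+m_l=2m+1-r_l$.

Suppose that a nonzero $h\in\calS_{2m}$ vanishes on $E$. By Lemmas~\ref{lem:lower}
and \ref{lem:upper}, there are $i<j$ such that
\begin{equation}\label{eq:fail}
 e_{ij}+r_i+r_j\le2m+\sum_{i<l<j}(2m+1-r_l).
\end{equation}
That is, \eqref{eq:one} fails.

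Conversely, suppose that \eqref{eq:fail} holds for some $i<j$, and rewrite it as
\[
 e_{ij}+\sum_{l=i}^jr_l<(2m+1)(j-i).
\]
Take arbitrary pieces of degree at most $2m$ on $[t_i,t_j]$ and zero pieces
elsewhere. They have $(2m+1)(j-i)$ free coefficients. To obtain an element of
$\calS_{2m}$, impose $r_l$ homogeneous linear conditions at each $t_l$,
$i\le l\le j$. The resulting function vanishes outside $J_{ij}$ by continuity, and
$e_{ij}$ further conditions make it vanish on $E$. There are fewer conditions than
coefficients, so some nonzero $h\in\calS_{2m}$ vanishes on $E$.
\end{proof}

Theorem~\ref{thm:main} is the case $t_l=a+l$, $k=b-a$ and $m_l=1$, for which
$w_l=m+1$.

\subsection{The Reconstruction Functions}

The least squares formula of \cite[Section 3.2]{Sun} can be written with the basis
\eqref{eq:basis}. List that basis as $h_1,\dots,h_M$, where
$M=2m+1+\sum_{0<l<k}(m+m_l)$. If $E=\{x_n:\,1\le n\le N\}$ satisfies the
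conditions of Theorem~\ref{thm:complex}, the $N\times M$ matrix $\Phi=(h_s(x_n))$
has rank $M$. Put
\[
 (\psi_1,\dots,\psi_N)=(h_1,\dots,h_M)(\Phi^t\Phi)^{-1}\Phi^t.
\]
Then $(\psi_1,\dots,\psi_N)\Phi=(h_1,\dots,h_M)$, so every basis function is
reproduced from its samples. Consequently,
\[
 |f(x)|^2=\sum_{n=1}^N|f(x_n)|^2\,\psi_n(x),\qquad f\in\Wm,\quad x\in[t_0,t_k].
\]

\end{document}
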